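# AC⁰ cannot learn itself from random examples or separated queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Oliveira and Santhanam [OS18] call a circuit class *self-learnable* if circuits from the class can learn it, and ask whether $\mathcal{AC}^0$ is self-learnable in quasi-polynomial size. We give unconditional negative answers in three learning models. In each of them, polynomial-size targets of one fixed depth force learners of every constant depth to have size $2^{n^{\Omega(1)}}$.

**Random examples.** We show that depth-$d$ circuits need size $2^{n^{\Omega(1/d)}}$ to learn read-once formulas of depth three from uniformly random examples, even weakly. In this same model, the algorithm of Linial, Mansour and Nisan learns all of $\mathcal{AC}^0$ in quasi-polynomial time. Depth three is optimal. We also construct a weak pseudorandom function in $\mathcal{AC}^0$ against which depth-$d$ circuits of size $2^{n^{\Omega(1/d)}}$ have negligible advantage.

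**Queries.** We construct a distribution on polynomial-size depth-four circuits whose values fool $\mathcal{AC}^0$ on *every* set of sub-exponentially many inputs at constant relative distance from one another. This extends the lower bound to uniform-distribution learners whose membership queries lie in such a set. It also extends it to distribution-free learners with unrestricted adaptive queries.

The question of [OS18] in its original model, which combines unrestricted queries with the uniform distribution, remains open.

## 1 Introduction

### 1.1 Context and Motivation

Must a learner be more powerful than the functions it learns? Oliveira and Santhanam [OS18] came to this question through derandomization. They showed that if a class $\mathfrak C$ is learned by $\mathfrak C$-circuits that output $\mathfrak C$-hypotheses, then a pseudorandom generator against $\mathfrak C$ makes the learner deterministic. They called such classes self-learnable, and singled out $\mathcal{AC}^0$ as a test case.

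It is a natural one. Linial, Mansour and Nisan [LMN93] learn $\mathcal{AC}^0$ from uniformly random examples in quasi-polynomial time. Their algorithm is highly parallel: it averages the data to estimate Fourier coefficients, and then takes the sign of a sum. Constant-depth circuits of quasi-polynomial size can count approximately, and can search exhaustively over polylogarithmically many bits. One might hope that this is enough. It was observed in [OS18], using [RST15], that the LMN algorithm itself cannot be made into a self-learner, because it also learns functions that $\mathcal{AC}^0$ cannot approximate. That argument leaves room for algorithms that use more about $\mathcal{AC}^0$ than Fourier concentration.

The usual sources of hardness do not exclude such algorithms. Cryptographic lower bounds, such as those of [Kha93, DV21], apply to all algorithms with a given running time, so they must stop below the running time of LMN. Constructions that hide a secret of polylogarithmic length fall to exhaustive search. What is needed is a family of functions that is easy to learn in quasi-polynomial time, but whose long secret cannot be extracted without accurate counting.

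We give two such families. Throughout, a learner of depth $d$ and size $S$ is one for which producing *and evaluating* the hypothesis takes depth $d$ and size $S$. All our lower bounds hold for non-uniform learners.

### 1.2 Self-learning and random examples

The first family consists of the shifts of a Sipser function [Sip83] of depth three.

**Theorem 1** (A hidden shift is pseudorandom). *There are explicit read-once depth-three formulas $\Phi_n$ on at most $n$ variables with the following property. Fix $d$, let $\gamma=1/(100d)$, and let $n$ be sufficiently large. Let $\kappa,x_1,x_2,\ldots$ be independent and uniform in $\{0,1\}^n$. Then no circuit of depth $d$ and size $2^{n^\gamma}$ distinguishes the examples $(x_j,\Phi_n(x_j\oplus\kappa))$ from examples with independent uniform labels with advantage greater than $n^{-\gamma}$.*

**Theorem 2** (No self-learning from random examples). *For every fixed $d$, a depth-$d$ learner that learns read-once depth-three formulas from uniformly random examples, with any constant advantage over guessing, has size $2^{n^{\Omega(1/d)}}$.*

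Theorem 2 is sharp in several respects (Section 4.3). DNFs and CNFs are self-learnable from random examples, so the target depth cannot be lowered. The shifts of $\Phi_n$ are learnable from random examples by constant-depth majority circuits of polynomial size, and therefore in depth $d$ and size $2^{n^{O(1/d)}}$ without majority gates. They are also learnable by polynomial-size $\mathcal{AC}^0$ circuits with membership queries. Thus queries give $\mathcal{AC}^0$ learners a provable exponential advantage over random examples.

The difficulty in proving Theorem 1 is that the two distributions are easy to distinguish in $\mathcal{AC}^0$ once $\kappa$ is known. The proof must therefore keep the key random throughout. We start with randomly labelled examples, draw the key *afterwards*, and edit the examples until they are consistent with it. Only a small fraction of each example has to change, and the positions to be edited are determined by the key. Since the key is long, these positions are spread out, in the sense that any few of them are unlikely to be edited together. This suffices for a switching lemma, which shows that the distinguisher does not notice the edits.

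The advantage in Theorem 1 is inverse polynomial. With one more layer of gates it becomes negligible.

**Theorem 3** (Weak pseudorandom functions). *There is a keyed function computable in polynomial-size $\mathcal{AC}^0$, and in depth four for each fixed key, with the following property. For every $d$ there is $\gamma=\Omega(1/d)$ such that circuits of depth $d$ and size $2^{n^\gamma}$ distinguish its values on uniformly random inputs from random labels with advantage at most $n^{-\Omega(\log n)}$.*

The closest earlier result is due to Degwekar, Vaikuntanathan and Vasudevan [DVV16], who constructed weak pseudorandom functions in $\mathcal{AC}^0$ that are unconditionally secure against *polynomial-size* $\mathcal{AC}^0$. To our knowledge, no construction was known to withstand constant-depth circuits of every quasi-polynomial size. By [LMN93], no construction can withstand general circuits of every such size.

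### 1.3 Self-learning and membership queries

Theorem 3 follows from a statement in which the inputs need not be random. Call $X\subseteq\{0,1\}^n$ *$\delta$-separated* if distinct points of $X$ differ in at least $\delta n$ coordinates.

**Theorem 4** (Pseudorandomness on separated sets). *For every constant $\delta>0$ there is a distribution on polynomial-size depth-four circuits $f$ with the following property. For every $d$ there is $\gamma=\Omega(1/d)$ such that, for every $\delta$-separated set $X$ with $|X|\le 2^{n^\gamma}$, the string $(f(x))_{x\in X}$ fools circuits of depth $d$ and size $2^{n^\gamma}$ with error $n^{-\Omega(\log n)}$.*

*For each fixed integer $a\geq1$, the same holds for $\delta=(\log n)^{-a}$, with circuits $f$ of depth $a+4$.*

Some separation is necessary. By Boppana's bound on average sensitivity [Bop97], a polynomial-size circuit of depth $D$ takes different values on a random pair of points at relative distance $\delta$ with probability $O(\delta\log^{D-1}n)$. The exponent $a=D-4$ in Theorem 4 is therefore within three of the best possible.

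A learner is *$\delta$-separated* if, once its random string is fixed, its queries are confined to a $\delta$-separated set whose cardinality is at most the learner's size. It may choose adaptively within that set. For example, a non-adaptive learner that queries codewords of a code of relative distance $\delta$ is $\delta$-separated.

**Theorem 5** (No self-learning from separated queries). *Fix $\delta>0$ and $d$. Every $\delta$-separated depth-$d$ learner that learns polynomial-size depth-four circuits under the uniform distribution with constant advantage has size $2^{n^{\Omega(1/d)}}$. The same holds for $\delta=(\log n)^{-a}$ and targets of depth $a+4$.*

The restriction on queries can be dropped if the learner has to work for every distribution.

**Theorem 6** (No distribution-free self-learning with queries). *For every fixed $d$ there is a distribution $\mathcal D$ on $\{0,1\}^n$ such that every depth-$d$ learner that learns polynomial-size depth-four circuits under $\mathcal D$ with constant advantage has size $2^{n^{\Omega(1/d)}}$. This holds even if the learner knows $\mathcal D$, receives random examples, and makes arbitrary adaptive membership queries.*

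In both theorems, the polynomial that bounds the size of the targets is independent of $d$. Table 1 summarizes the situation.

| Access to the target | Distribution | Target depth | Size of constant-depth learners |
|---|---|---|---|
| random examples | uniform | 2 | quasi-polynomial (Proposition 12) |
| random examples | uniform | 3 | $2^{n^{\Omega(1)}}$ (Theorem 2) |
| separated queries | uniform | 4 | $2^{n^{\Omega(1)}}$ (Theorem 5) |
| arbitrary queries | arbitrary | 4 | $2^{n^{\Omega(1)}}$ (Theorem 6) |
| arbitrary queries | uniform | $\ge 3$ | open |

*Table 1: Self-learnability of $\mathcal{AC}^0$. The last row is the model of [OS18], which we do not settle. By Theorem 5, a self-learner in that model would have to use queries that cannot be confined to a small separated set.*

The proof of Theorem 4 follows the iterated restriction method of Ajtai and Wigderson [AW85] and Trevisan and Xue [TX13], applied to the table of values of $f$ on $X$. Each round selects a sparse subset of $X$ and assigns values to it. The selection is usually made by a highly independent hash function, which $\mathcal{AC}^0$ cannot compute. We show that on a separated set the satisfying assignments of a *random CNF* serve equally well. Both of our proofs rely on Kelley's observation [Kel21] (see also [Lyu22]) that the switching lemma needs only an upper bound on the probability that a small set of variables is left free.

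Two recent works construct other pseudorandom functions against constant-depth circuits. Loff, Sherif, Talebanfard and Ugazio [LSTU26] use the switching lemma to obtain constant-depth functions whose whole truth tables fool $\mathcal{AC}^0$, which gives an unconditional natural-proofs barrier. Chattopadhyay et al. [CHL+26] construct functions that are secure against $\mathcal{AC}^0[2]$ oracle circuits. By the sensitivity bound above, neither kind of security is possible for a polynomial-size $\mathcal{AC}^0$ function on all of $\{0,1\}^n$.

## 2 Preliminaries

Logarithms are in base two unless written $\ln$. Depths are constants, and asymptotic statements are for sufficiently large values of the other parameters. The constant in an error bound $n^{-\Omega(\log n)}$ may depend on the depth.

### 2.1 Circuits and pseudorandomness

Circuits have AND and OR gates of unbounded fan-in. Negations are free. The size of a circuit counts its inputs as well as its gates, so it also bounds the number of examples that the circuit receives.

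The *advantage* of a circuit on two distributions is the absolute difference of its acceptance probabilities. A distribution *fools* a circuit with error $\varepsilon$ if the advantage on that distribution and the uniform distribution is at most $\varepsilon$. Bounds for deterministic circuits extend to randomized circuits by averaging.

### 2.2 Learning

A *learner* is a pair of circuits $(L,E)$. The circuit $L$ receives a random string and labelled random examples of the target $f$. In the query models it also has oracle gates for $f$. The circuit $E$ has no oracle gates. It receives the output of $L$ and a fresh test point $x$, and predicts $f(x)$.

The size and depth of the learner are those of the composition of $L$ and $E$. The learner has *advantage* $\alpha$ on a class if, for every target in the class, its prediction is correct with probability at least $1/2+\alpha$. A self-learner in the sense of [OS18], with sufficiently small constant error and failure probability, gives such a pair with constant depth, quasi-polynomial size and constant advantage.

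A learner of size $S$ is *$\delta$-separated* if for each value of its random string there is a $\delta$-separated set of at most $S$ points that contains every query it can make, for any oracle and any examples.

### 2.3 Spread sets and restrictions

Let $V$ be a finite set. A random subset $T\subseteq V$ is *$(t,\theta)$-spread* if
$$\Pr[A\subseteq T]\le\theta^{|A|}\qquad\text{for every }A\subseteq V\text{ with }|A|\le t .$$
The intersection of independent sets that are $(t,\theta)$-spread and $(t,\theta')$-spread is $(t,\theta\theta')$-spread.

We consider Boolean functions of variables $z_v\in[R]$, indexed by $v\in V$. The *random restriction with free set $T$* leaves the variables in $T$ unassigned. It gives the remaining variables independent uniform values. We write $\mathrm{DT}(F)$ for the least depth of an $R$-ary decision tree computing $F$. An *$h$-DNF* is a disjunction of terms, each of which prescribes the values of at most $h$ variables. If $\mathrm{DT}(F)\le h$, then both $F$ and $\neg F$ are $h$-DNFs.

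## 3 Switching under spread restrictions

We need a version of Håstad's switching lemma [Hås86] for spread free sets and arbitrary alphabets. The Boolean case is due to Kelley [Kel21]. We include a proof, by the encoding method of Razborov [Raz95].

**Lemma 7** (Switching lemma for spread sets). *Let $F$ be an $h$-DNF over $[R]^V$, and let $\rho$ be the random restriction with a $(2h,\theta)$-spread free set $T$. Suppose that $\beta=2hR^2\theta\le1/2$. Then, for $1\le r\le h$,*
$$\Pr[\mathrm{DT}(F|_\rho)\ge r]\le 2\beta^r .$$

*Proof.* Order the terms of $F$. The canonical decision tree for $F|_\rho$ repeatedly takes the first term that is not falsified by $\rho$ and the answers received so far. If there is no such term, it outputs $0$. If the term has no unassigned variable, it outputs $1$. Otherwise it queries all unassigned variables of the term.

Suppose that $\mathrm{DT}(F|_\rho)\ge r$. Take the first path of the canonical tree with at least $r$ queries, and cut it at the end of the block of queries that contains the $r$-th query. It then has $\ell$ queries, where $r\le\ell\le2h$. Let $G_1,\ldots,G_s$ be the terms used, let $A_1,\ldots,A_s\subseteq T$ be the disjoint blocks of variables queried, and let $A$ be their union. Let $\sigma$ be the assignment to $A$ that gives each $A_i$ the values prescribed by $G_i$.

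The *code* of the path records three things for each queried variable: its position within its term, whether it ends its block, and the answer on the path. There are at most $(2hR)^\ell$ codes of length $\ell$.

Let $u\in[R]^V$ be any assignment that extends $\rho$ and $\sigma$. We can recover $A$ from $u$ and the code, without knowing $T$. The first term satisfied by $u$ is $G_1$, since all earlier terms are falsified by $\rho$. The code then identifies $A_1$, and we overwrite these variables with the answers on the path. The first term satisfied by the new assignment is $G_2$, and we continue in the same way. Write $\mathrm{Dec}(u,c)$ for the set that this procedure returns on the code $c$.

Fix $T$ and choose $u$ uniformly. If the part of $u$ outside $T$ is a restriction that yields a cut path of length $\ell$, then $u$ extends the corresponding $\sigma$ with conditional probability $R^{-\ell}$. So the probability of such a restriction is at most
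$$R^\ell\sum_{c}\Pr_u\big[\mathrm{Dec}(u,c)\text{ is an }\ell\text{-element subset of }T\big],$$
where $c$ ranges over codes of length $\ell$. Now average over $T$, which is independent of $u$. Each summand is at most $\theta^\ell$ on average, so the whole expression is at most $\beta^\ell$ on average. Summing over $\ell\ge r$ completes the proof. □

**Lemma 8** (Collapse of constant-depth circuits). *Let $C$ be a circuit of depth at most $d$ and size at most $2^h$, each of whose inputs is a function of a single variable $z_v\in[R]$. Let $T_1,\ldots,T_d$ be independent $(2h,\theta)$-spread sets, and let $\rho$ be the random restriction with free set $T_1\cap\dots\cap T_d$. If $\beta=2hR^2\theta\le1/2$ and $1\le r\le h$, then*
$$\Pr[\mathrm{DT}(C|_\rho)\ge r]\le 2(2\beta)^h+2\beta^r .$$

*Proof.* Generate $\rho$ in $d$ stages. Stage $e$ gives fresh uniform values to the variables that are still free and lie outside $T_e$. Given the earlier stages, the new free set is $(2h,\theta)$-spread.

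Suppose that before stage $e$ every gate of height less than $e$ has a decision tree of depth at most $h$. This holds for $e=1$, where these gates are the inputs. Each gate of height $e$, or its negation, is then an $h$-DNF. By Lemma 7, it has a decision tree of depth at most $h$ after the stage, except with probability $2\beta^h$. Over the first $d-1$ stages, the total failure probability is at most $2^h\cdot2\beta^h$.

If none of these stages fails, then the output or its negation is an $h$-DNF before stage $d$. Apply Lemma 7 once more, with parameter $r$. □

## 4 Pseudorandomness from a hidden shift

### 4.1 The formula

Let $B=2^m$ be the largest power of two with $B^4\le n$. We identify $[B]$ with $\{0,1\}^m$ and call its elements *symbols*. Put
$$b=mB,\qquad p=(1-1/B)^b .$$
Then $B^{-2}\le p\le B^{-1}$. Let $M$ be the least integer with $(1-p)^M\le1/2$, and let $q=1-(1-p)^M$. By the minimality of $M$,
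$$\tfrac12\le q\le\tfrac12+\tfrac p2,\qquad \tfrac12\le Mp\le1. \tag{1}$$

We read the first $Mbm\le B^3m^2\le n$ bits of $x$ as an $M\times b$ array of symbols $x_{i,l}$, and define
$$\Phi_n(x)=\bigvee_{i=1}^M\ \bigwedge_{l=1}^b\ [x_{i,l}\ne0^m].$$
Each bracket is an OR of $m$ bits, so $\Phi_n$ is a read-once formula of depth three. So is each shift $f_\kappa(x)=\Phi_n(x\oplus\kappa)$.

A string $a\in[B]^b$ is *accepting for row $i$* if $a_l\ne\kappa_{i,l}$ for every $l$, and is *rejecting* otherwise. For every key, a uniform string is accepting with probability exactly $p$. We have $f_\kappa(x)=1$ precisely when some row of $x$ is accepting.

### 4.2 Editing random examples to fit a key

Fix $d$, and set
$$h=\lfloor B^{1/(20d)}\rfloor,\qquad R=128h .$$
Let $C$ be a circuit of depth $d$ and size at most $2^h$ that receives $Q\le 2^h$ labelled examples. The input bits outside the arrays are independent of everything else in both experiments, so we fix them.

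Let $V=[Q]\times[M]$ index the rows of all the examples. Choose the following objects independently.

- For each $v\in V$, choose $R$ uniform strings $a_{v,1},\ldots,a_{v,R}\in[B]^b$, called the *options* of $v$.
- Choose a uniform $z\in[R]^V$.
- For each $j\in[Q]$, choose $L_j\sim\mathrm{Bin}(M,p)$, and set $y_j=[L_j\ge1]$.
- Choose a uniform key $\kappa$.

Let $x_j(z)$ be the array whose $i$-th row is option number $z_{(j,i)}$ of $(j,i)$. The arrays $x_j(z)$ are independent and uniform. The labels $y_j$ are independent of the arrays and of one another, and each equals $1$ with probability $q$.

Call $(j,i)\in V$ *active* if at least one of its options is accepting for row $i$. The first lemma shows that we can obtain genuine examples by changing $z$ only at active positions.

**Lemma 9** (Editing). *The probability space can be extended by arrays $x_1^*,\ldots,x_Q^*$ such that:*

1. *given $\kappa$, the $x_j^*$ are independent and uniform, and $f_\kappa(x_j^*)=y_j$ for every $j$;*
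2. *except with probability $3\cdot2^{-3h}$, there is $z^*\in[R]^V$ that agrees with $z$ at every inactive position and satisfies $x_j^*=x_j(z^*)$ for every $j$.*

*Proof.* Fix $\kappa$. We treat the examples independently, so fix $j$ as well. The *pattern* records which options of each row are accepting. Its $MR$ entries are independent bits of mean $p$. Let $I\subseteq[M]$ be the set of active rows. Say that $j$ *succeeds* if $|I|\ge L_j$ and every row has a rejecting option.

If $j$ succeeds, choose a uniform subset $W\subseteq I$ of size $L_j$. Rows in $W$ take their first accepting option. Rows in $I\setminus W$ take their first rejecting option. Rows outside $I$ keep the option selected by $z$, which is rejecting. This defines $z^*$ on the rows of example $j$, and we put $x_j^*=x_j(z^*)$. If $j$ does not succeed, we draw $x^*_j$ afresh, uniformly among the arrays with exactly $L_j$ accepting rows.

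The distribution of the pattern and the event of success are invariant under permutations of the rows. Hence, given $L_j$ and success, $W$ is a uniform $L_j$-subset of $[M]$. Given also the pattern, $z$ and $W$, the selected options are independent. Each is uniform among the accepting strings if its row is in $W$, and uniform among the rejecting strings otherwise.

So whether or not $j$ succeeds, $x_j^*$ is distributed as a uniform array conditioned on having exactly $L_j$ accepting rows. The number of accepting rows of a uniform array has distribution $\mathrm{Bin}(M,p)$, as does $L_j$. This proves the first item.

It remains to bound the probability that $j$ does not succeed. We use (1).

- We have $\Pr[L_j\ge4h]\le(Mp)^{4h}/(4h)!\le2^{-4h}$.
- Since $pR\le 1$, the binomial variable $|I|$ has mean $M(1-(1-p)^R)\ge MpR/2\ge32h$. By the Chernoff bound, $\Pr[|I|<4h]\le e^{-4h}$.
- Some row has no rejecting option with probability at most $Mp^R\le p^{R-1}\le2^{-4h}$.

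A union bound over these three events and the $Q\le2^h$ examples gives the second item. □

Next we show that the active positions lie in an intersection of independent spread sets. Call the options *generic* if any two of the $QMR$ options agree in at most $\sqrt B$ coordinates. With $s=\lceil\sqrt B\rceil$, a given pair violates this condition with probability at most
$$\binom bsB^{-s}\le(em/s)^s\le2^{-\sqrt B}.$$
So the options are generic except with probability $(QMR)^22^{-\sqrt B}\le2^{-h}$.

Partition $[b]$ into sets $J_1,\ldots,J_d$, each of size at least $\lfloor b/d\rfloor$. For $e\in[d]$, let
$$T_e=\{(j,i)\in V:\ \text{some option }a\text{ of }(j,i)\text{ has }a_l\ne\kappa_{i,l}\text{ for all }l\in J_e\}.$$
Every active position belongs to $T_1\cap\dots\cap T_d$.

**Lemma 10** (The edits are spread). *Fix generic options. Over the choice of $\kappa$, the sets $T_1,\ldots,T_d$ are independent and $(2h,\,RB^{-1/(2d)})$-spread.*

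*Proof.* The sets depend on disjoint parts of the key, so they are independent.

Consider $t\le2h$ options that belong to different positions with the same row index $i$. Let $n_l$ be the number of distinct symbols that they have in coordinate $l$. Then $n_l$ is at least $t$ minus the number of pairs that agree in that coordinate. Therefore
$$\sum_{l\in J_e}n_l\ \ge\ t|J_e|-\binom t2\sqrt B\ \ge\ t\big(|J_e|-h\sqrt B\big)\ \ge\ \frac{tb}{2d}.$$
The probability that all $t$ options avoid row $i$ of the key throughout $J_e$ is
$$\prod_{l\in J_e}(1-n_l/B)\le\exp\Big(-\frac{tm}{2d}\Big)\le B^{-t/(2d)}.$$

Now let $A\subseteq V$ have size at most $2h$. There are $R^{|A|}$ ways to pick one option for each member of $A$. Different row indices use independent rows of the key. So for each choice, all the picked options avoid the key on $J_e$ with probability at most $B^{-|A|/(2d)}$. The lemma follows from a union bound. □

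*Proof of Theorem 1.* Condition on generic options and on the labels $y$. This does not affect the joint distribution of $z$ and $\kappa$. The function
$$z\longmapsto C\big((x_j(z),y_j)_{j\le Q}\big)$$
is a circuit of the kind considered in Lemma 8. Apply that lemma with $r=1$ and the sets of Lemma 10. The parameter is
$$\beta=2hR^3B^{-1/(2d)}=O\big(B^{-3/(10d)}\big)\le B^{-1/(4d)}.$$
Thus, except with probability $O(B^{-1/(4d)})$, the values of $z$ outside $T_1\cap\dots\cap T_d$ determine the output. When they do, and the second item of Lemma 9 holds, $C$ gives the same answer on $(x_j(z),y_j)_j$ as on $(x_j^*,y_j)_j$.

It follows that $C$ has advantage $O(B^{-1/(4d)})$ in distinguishing genuine examples from examples with independent labels of mean $q$.

Finally we replace $q$ by $1/2$. Fix the arrays, and regard $C$ as a function of the labels. Labels of mean $q$ can be generated by taking uniform labels and overwriting each with $1$ independently with probability $2q-1\le1/B$. The overwritten set is an intersection of $d$ independent $(2h,B^{-1/d})$-spread sets. By Lemma 8, now with $R=2$ and $r=1$, overwriting changes the output with probability $O(B^{-1/(4d)})$.

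Since $B>n^{1/4}/2$, for large $n$ we have $h\ge n^{1/(100d)}$, and the total advantage is at most $n^{-1/(100d)}$. □

### 4.3 Consequences for learning, and matching upper bounds

*Proof of Theorem 2.* Given a learner of depth $d$ and size $S$, build a distinguisher that takes one additional example. It uses that example as the test point and accepts if the prediction equals its label. The distinguisher has depth at most $d+2$ and size $O(S+n)$. On uniform labels it accepts with probability exactly $1/2$. On examples of $f_\kappa$ it accepts with the success probability of the learner. Now apply Theorem 1. □

The hard class becomes easy if the learner is given either majority gates or unrestricted queries.

**Proposition 11** (Learning a hidden shift). *The function $f_\kappa$ can be identified exactly, with probability $1-o(1)$, by each of the following:*

1. *constant-depth majority circuits of polynomial size, from uniformly random examples;*
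2. *$\mathcal{AC}^0$ circuits of polynomial size with membership queries.*

*Proof.* For the first item, consider $\Pr_x[x_{i,l}=c\text{ and }f_\kappa(x)=1]$ as a function of the symbol $c$. Its value at $c=\kappa_{i,l}$ is smaller than each of its other values by at least $p(1-p)^{M-1}/B\ge p/(2B)$. So, given polynomially many examples, the symbol that occurs least often at position $(i,l)$ among the positive examples is $\kappa_{i,l}$ for all $i$ and $l$, with high probability. Majority circuits can count and compare in constant depth.

For the second item, draw polynomially many random points. Query each of them, together with every point obtained from it by replacing one symbol. If writing $c$ at position $(i,l)$ changes the value from $1$ to $0$, then $c=\kappa_{i,l}$. This change occurs at every point whose only accepting row is $i$, and such points have measure at least $p/2$. So every key symbol is found by an OR over the sample. □

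The circuits in the first item have polynomial-size formulas. By the standard depth reduction for formulas, they have depth-$d$ circuits of size $2^{n^{O(1/d)}}$ for all sufficiently large constants $d$. This matches the lower bound for the shifts of $\Phi_n$.

The next proposition uses the familiar enumeration of short terms (cf. [Ver90]).

**Proposition 12** (Depth two is self-learnable). *For constants $\varepsilon,\eta>0$, DNFs with $s$ terms can be learned from uniformly random examples, with error $\varepsilon$ and failure probability $\eta$, in constant depth and size $n^{O(\log(s/\varepsilon))}$. The same holds for CNFs.*

*Proof.* Let $w=\lceil\log(2s/\varepsilon)\rceil$, and let $N\le(2n+1)^w$ be the number of terms of width at most $w$. Draw $\lceil(2N/\varepsilon)\ln(N/\eta)\rceil$ examples. Output the OR of all terms of width at most $w$ that no negative example satisfies.

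All short terms of the target survive, and its long terms have total measure at most $\varepsilon/2$. With probability at least $1-\eta$, every surviving term covers negative inputs of measure at most $\varepsilon/(2N)$. The total error is then at most $\varepsilon$. Selecting the terms and evaluating their OR both take constant depth. The case of CNFs is dual. □

## 5 Pseudorandomness on separated sets

The proof in Section 4 edits the inputs, so it needs them to be random. In this section the inputs are fixed, and all the randomness comes from the target.

### 5.1 Selectors and value functions

Fix a constant $0<\delta<1$. Let $k=2^m$ be a security parameter, which may be chosen independently of $n$. Set
$$w=\lceil(2/\delta)\ln k\rceil .$$
For $I\in[n]^w$, let $x_I\in\{0,1\}^w$ list the bits of $x$ at the indices in $I$. If $x$ and $x'$ have relative distance at least $\delta$ and $I$ is uniform, then
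$$\Pr[x_I=x'_I]\le(1-\delta)^w\le k^{-2}. \tag{2}$$

A *random clause* is the function $[x_I\ne c]$, where $I\in[n]^w$ and $c\in\{0,1\}^w$ are independent and uniform. A *block* is the AND of $2^{w+1}$ independent random clauses. A *selector* is the AND of $m$ independent blocks.

A *value function* is a function of the form
$$D(x)=\tau_1(x_{I_1})\oplus\dots\oplus\tau_m(x_{I_m}),$$
where the tuples $I_l\in[n]^w$ and the tables $\tau_l\colon\{0,1\}^w\to\{0,1\}$ are independent and uniform.

**Lemma 13** (Selectors and values on a separated set). *Let $X$ be $\delta$-separated.*

1. *The set of points of $X$ that satisfy a block is $(k,1/2)$-spread.*
2. *Every point satisfies a selector with probability at least $k^{-4}$.*
3. *For every nonempty $A\subseteq X$ with $|A|\le k$, a value function satisfies $\big|\mathbb E\,(-1)^{\sum_{x\in A}D(x)}\big|\le k^{-m}$.*

*Proof.* A given point falsifies a random clause with probability $2^{-w}$. By (2), two distinct points of $X$ both falsify it with probability at most $2^{-w}k^{-2}$. So if $A\subseteq X$ and $|A|\le k$, some point of $A$ falsifies the clause with probability at least
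$$2^{-w}\Big(|A|-\binom{|A|}2k^{-2}\Big)\ge2^{-w-1}|A| .$$
All points of $A$ therefore satisfy a block with probability at most $e^{-|A|}$. This proves the first item.

A single point satisfies a block with probability $(1-2^{-w})^{2^{w+1}}\ge1/16$. Since $16^{-m}=k^{-4}$, the second item follows.

For the third item, fix $x\in A$. If $x_{I_l}\neq x'_{I_l}$ for all other $x'\in A$, then the entry $\tau_l(x_{I_l})$ makes the contribution of the $l$-th table unbiased. By (2), this condition fails with probability at most $1/k$. The $m$ tables and their index tuples are independent, so the biases multiply. □

Let $N=k^5$. Choose independent selectors $g_1,\ldots,g_N$ and value functions $D_1,\ldots,D_N$. Define $f(x)=D_i(x)$, where $i$ is the first index with $g_i(x)=1$, and put $f(x)=0$ if there is no such index. That is,
$$f=\bigvee_{i=1}^N\Big(g_i\wedge D_i\wedge\bigwedge_{j<i}\neg g_j\Big). \tag{3}$$

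Each $g_i$ is a CNF and each $\neg g_j$ is a DNF. To compute $D_i$, write the parity of $m$ bits as a CNF, and substitute DNFs for the tables and their negations. This gives an AND of ORs of ANDs. Hence (3) is a depth-four circuit with $k^{O(1/\delta)}$ gates apart from its inputs.

### 5.2 The hybrid argument

**Theorem 14** (Pseudorandomness with a security parameter). *Fix $d$ and $\delta$, let $k=2^m$ be sufficiently large, and put $h=\lfloor k^{1/(4d)}\rfloor$. For every $n$ and every $\delta$-separated $X\subseteq\{0,1\}^n$ with $|X|\le2^h$, the string $(f(x))_{x\in X}$ given by (3) fools circuits of depth $d$ and size $2^h$ with error $k^{-m/(4d)}$.*

*Proof.* Let $C$ be such a circuit, and let $U\in\{0,1\}^X$ be uniform. For $0\le i\le N$, define $H_i\in\{0,1\}^X$ as follows. If one of $g_1,\ldots,g_i$ accepts $x$, then $H_i(x)=f(x)$. Otherwise $H_i(x)=U(x)$.

The string $H_0$ is uniform. By Lemma 13, $H_N$ equals $(f(x))_{x\in X}$ except with probability
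$$|X|(1-k^{-4})^N\le2^he^{-k}.$$

To compare $H_{i-1}$ and $H_i$, condition on the first $i-1$ selectors and value functions. Let $V$ be the set of points of $X$ that none of these selectors accepts. Both hybrids have the same fixed values outside $V$. Substituting these values leaves a circuit $C'$ on $\{0,1\}^V$.

Let $T=\{x\in V:g_i(x)=1\}$, and let $\rho$ fix the variables in $V\setminus T$ according to $U$. The hybrid $H_{i-1}$ evaluates $C'|_\rho$ on a uniform string. The hybrid $H_i$ evaluates it on $(D_i(x))_{x\in T}$. Note that $D_i$ is independent of $\rho$.

Divide the $m$ blocks of $g_i$ into $d$ groups of at least $\lfloor m/d\rfloor$ blocks. By Lemma 13, this writes $T$ as an intersection of $d$ independent $(2h,2k^{-1/d})$-spread sets. Apply Lemma 8 with $R=2$ and $r=m\le h$. The parameter is
$$\beta=16hk^{-1/d}\le k^{-1/(2d)}.$$
Since $h$ is much larger than $m$, we get $\mathrm{DT}(C'|_\rho)<m$ except with probability $4k^{-m/(2d)}$.

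A Boolean decision tree of depth less than $m$ has Fourier degree less than $m$, and the absolute values of its Fourier coefficients sum to at most $2^m$. By the third item of Lemma 13, its expectations under $D_i$ and under the uniform distribution differ by at most $2^mk^{-m}$.

So the advantage of $C$ on consecutive hybrids is at most $5k^{-m/(2d)}$. Its total advantage is at most
$$5k^5k^{-m/(2d)}+2^he^{-k}\le k^{-m/(4d)}.\qquad\square$$

*Proof of Theorem 4.* For constant $\delta$, apply Theorem 14 with $k$ the largest power of two not exceeding $n$, and take $\gamma=1/(5d)$. The distribution of $f$ does not depend on $d$.

For $\delta=(\log n)^{-a}$, we first apply a random map $\varphi\colon\{0,1\}^n\to\{0,1\}^n$ that increases distances. Its output bits are chosen independently. For each of them, draw $\lceil1/\delta\rceil$ independent uniform indices, keep each draw with probability $1/2$, and take the parity of the input bits at the kept indices.

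Two points at relative distance at least $\delta$ differ in a given output bit with probability at least $(1-1/e)/2>0.3$. By Hoeffding's inequality and a union bound, $\varphi$ is injective on $X$ and $\varphi(X)$ is $\frac14$-separated, except with probability $|X|^2e^{-\Omega(n)}$. So $f\circ\varphi$ has the required pseudorandomness, where $f$ is drawn independently from the construction for separation $1/4$.

A parity of $\lceil\log^an\rceil$ bits has polynomial-size circuits of depth $a+1$ with either kind of output gate. Merging these output gates into the gates of (3) that read them gives depth $a+4$. □

*Proof of Theorem 3.* By ignoring fewer than half of the input bits, we may assume that $n$ is a power of two. Use the construction with $\delta=1/3$ and $k=n$. The key lists the index tuples, the strings $c$ and the tables, so it is a uniform string of polynomial length. Each lookup has an address of $O(\log n)$ bits. Hence $f(x)$ is computable in polynomial-size $\mathcal{AC}^0$ from the key and $x$.

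Two uniform points have relative distance less than $1/3$ with probability at most $e^{-n/18}$. So $2^{n^\gamma}$ random inputs are distinct and $\frac13$-separated, except with probability $e^{-\Omega(n)}$. Fix these inputs and apply Theorem 4. □

This proof allows the distinguisher unlimited computation on the unlabelled inputs. Only its dependence on the labels has to be of small size and constant depth.

### 5.3 Consequences for learning with queries

Both remaining proofs use the same simulation. Suppose that an oracle is described by a table $Y\in\{0,1\}^X$, and answers $0$ outside $X$. An oracle gate with address $u$ can then be replaced by
$$\bigvee_{x\in X}\big([u=x]\wedge Y_x\big), \tag{4}$$
which has depth two and $|X|+1$ gates.

*Proof of Theorem 5.* We may assume that $\delta\le1/3$. Let $\gamma$ be the exponent given by Theorem 4 for depth $2d+2$, and draw the target from the distribution in that theorem. Suppose that the learner has size $S\le2^{n^\gamma/3}$.

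Fix the learner's random string, and let $X_0$ be the separated set that contains its queries. Let $X$ consist of $X_0$, the example points and the test point $x$. The added points are uniform and independent of $X_0$. So, except with probability $e^{-\Omega(n)}$, they are new and distinct, and $X$ is $\delta$-separated. Fix such points.

By (4), the event that the prediction equals $Y_x$ is decided by a circuit in $Y\in\{0,1\}^X$ of depth at most $2d+2$ and size $O(S^2)$. If $Y$ is uniform, this event has probability exactly $1/2$, because the learner never reads $Y_x$. By Theorem 4, the learner's success probability on a random target is at most $1/2+n^{-\Omega(\log n)}$. So it does not have constant advantage. □

For Theorem 6, we make the target vanish outside a separated set. The idea of making invalid queries uninformative goes back to Angluin and Kharitonov [AK95], who used digital signatures. Here a public code suffices. We use the existence of good low-density parity-check codes [Gal62]: there are absolute constants $c,\delta_0\in(0,1)$ such that, for all large $\ell$, some $\delta_0$-separated set $X\subseteq\{0,1\}^\ell$ of size at least $2^{c\ell}$ is defined by $O(\ell)$ parity checks of constant weight. In particular, a CNF of size $O(\ell)$ decides membership in $X$.

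*Proof of Theorem 6.* Let $k$ be the largest power of two not exceeding $n$. Let $h$ be the parameter of Theorem 14 for depth $2d+2$, and take a code $X$ as above of length $\ell=\lfloor h/2\rfloor$.

Draw $f$ from (3), on $\ell$ variables and with separation $\delta_0$. The target is
$$F(x)=f(x')\wedge[x'\in X],$$
where $x'$ consists of the first $\ell$ bits of $x$. The CNF for $X$ merges into the AND gates below the output of (3). So $F$ has depth four, and its size is bounded by a polynomial in $n$ that does not depend on $d$. Let $\mathcal D$ be the distribution of a uniform codeword followed by $n-\ell$ zeros.

Suppose that the learner has size $S\le2^{c\ell/2}$. Fix its random string, the example points and the test point. Every label and every query answer is determined by the table $Y=(f(u))_{u\in X}$. Applying (4) to the first $\ell$ bits of each address, we can decide whether the prediction is correct by a circuit in $Y$ of depth at most $2d+2$ and size $O(S2^\ell)\le2^h$.

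By Theorem 14, replacing $Y$ with a uniform table changes the success probability by at most $n^{-\Omega(\log n)}$. This remains true after averaging over the choices that we fixed.

Against a uniform table, the learner sees at most $S$ entries before it receives the test point. The test point is among them with probability at most $S/|X|\le2^{-c\ell/2}$. Otherwise its label is independent of the prediction. So the learner's success probability on a random target $F$ is at most
$$\tfrac12+2^{-c\ell/2}+n^{-\Omega(\log n)}.$$
Since $\ell=n^{\Omega(1/d)}$, the theorem follows. □
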